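# OPTIMAL RATES FOR PAYOFF-BASED LEARNING RULES WITH LIMITED SENSITIVITY IN STRONGLY MONOTONE GAMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how fast the sequence of play can approach equilibrium in unconstrained, strongly monotone games with a Lipschitz pseudo-gradient, when each player observes one exact payoff per stage. The recent SPOG algorithm attains mean squared error $\tilde{\mathcal O}(n^{-2/3})$. It has *bounded gain*: altering one observed payoff moves each later action by at most a fixed multiple of the alteration. We prove that the optimal rate for bounded-gain rules is $n^{-2}$, and that it is $n^{-2p}$ when the gain at stage $n$ is $\mathcal O(n^{p-1})$, $p>0$. We then allow every rule whose memory update is $\Lambda$-Lipschitz, $\Lambda>1$. Although such rules can amplify a payoff signal exponentially, none of them converges geometrically in all of these games. Their optimal rate is $\exp(-\Theta(\sqrt{n\log n}))$, and we find the exact constant in the exponent when payoffs are public. The lower bounds hold for randomized, centralized rules with unlimited memory. Both orders are attained by players who see only their own payoffs, given a common clock and some prior information about the dimensions and, for the polynomial rates, the monotonicity constant.

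## 1 INTRODUCTION

A player who observes only its realized payoffs must experiment in order to learn. As play approaches equilibrium, the experiments must shrink, and the payoff differences that they produce shrink faster still. At distance $\rho$ from equilibrium, a player may have to turn a payoff difference of order $\rho^2$ into a move of order $\rho$. The speed of learning should therefore depend on how strongly a rule reacts to its observations.

Anonymous recently introduced the simultaneously perturbed optimistic gradient (SPOG) algorithm for unconstrained monotone games. In strongly monotone games, its mean squared error is $\tilde{\mathcal O}(n^{-2/3})$. Its authors note that this passes the familiar $n^{-1/2}$ barrier, and suggest the reuse of past payoffs as the reason. The barrier of Shamir (2013) concerns noisy observations, however, while SPOG receives exact ones. This leaves open what does limit algorithms of this kind.

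Counting observations cannot answer the question. With exact payoffs, players can take turns computing finite differences of geometrically shrinking width, and gradient play then converges geometrically. To do so, they multiply their payoffs by exponentially growing factors. SPOG keeps the ratio of step size to query radius bounded, and its variance estimate relies on that ratio being small. We take sensitivity to payoffs as the resource and determine the rate that it buys.

| Result | Sensitivity to payoffs | Actions | Squared distance | Type |
|---|---|---|---|---|
| SPOG (Anonymous) | bounded gain | unbounded | $\tilde{\mathcal O}(n^{-2/3})$ | upper bound |
| Huang and Hu (2023), Euclidean case | bounded gain | compact | $\mathcal O(n^{-1+\epsilon})$ | upper bound |
| Theorems 4.1, 4.2 | bounded gain | unbounded | $\Theta(n^{-2})$ | optimal |
| Theorems 4.1, 4.2 | gain $\mathcal O(n^{p-1})$ | unbounded | $\Theta(n^{-2p})$ | optimal |
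| Theorems 4.3, 4.5 | Lipschitz update | unbounded | $e^{-\Theta(\sqrt{n\log n})}$ a.s. | optimal |
| Finite differences (standard) | unrestricted | unbounded | $e^{-\Omega(n)}$ | upper bound |

Table 1: Asymptotic rates in strongly monotone games with one exact payoff per stage.

**Contributions and their context.**

1. We show that no rule with gain $\mathcal O(n^{p-1})$ guarantees mean squared error $o(n^{-2p})$ for the sequence of play. The case $p=1$ covers SPOG under every admissible tuning.
2. We attain this rate with an uncoupled variant of SPOG that uses equal learning rates and no projections. It needs an upper bound on the total dimension and a lower bound on the monotonicity constant. It also converges almost surely in merely monotone games that satisfy SPOG's assumptions.
3. For Lipschitz rules, we prove a lower bound $\exp(-\mathcal O(\sqrt{n\log n}))$, whose constant is exact when payoffs are public. Uncoupled players who know their index and all the dimensions attain the same order. As a consequence, no locally Lipschitz discrete-time dynamics converge geometrically in all strongly monotone games while keeping their state bounded.

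Section 2.3 compares these results with earlier work.

## 2 PRELIMINARIES

### 2.1 Monotone Games and Their Equilibria

Player $i\in\{1,\dots,N\}$ chooses $x_i\in\mathbb R^{D_i}$ and has a differentiable payoff $u_i:\mathbb R^D\to\mathbb R$, where $D=\sum_iD_i$. The pseudo-gradient is $v=(\nabla_{x_i}u_i)_i$. We work under the same assumptions as SPOG.

**Assumption 1.** There are $L,G>0$ and $\mu\ge0$ such that, for all $x,x'$ and $i$:

(i) $\|v(x)-v(x')\|\le L\|x-x'\|$;

(ii) $\langle v(x)-v(x'),x-x'\rangle\le-\mu\|x-x'\|^2$;

(iii) $v$ has a zero;

(iv) $\|\nabla u_i(x)\|\le G(1+\|x\|)$.

The zeros of $v$ are the Nash equilibria. If $\mu>0$, the game is *strongly monotone* and has a unique equilibrium $x^\star$.

### 2.2 Learning Rules and Their Sensitivity

A *rule* consists of a random seed $\omega$ and Borel maps $\mathsf A_n$. The profile played at stage $n$, and the resulting payoff vector, are
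$$x_n=\mathsf A_n(\omega,y_1,\dots,y_{n-1}),\qquad y_n=(u_i(x_n))_{i\le N}.$$
A general rule thus sees all payoffs. It is *uncoupled* if each player's action depends only on the stage number, an independent private seed and that player's own past payoffs. In strongly monotone games we measure the error of the realized play,
$$r_n=\|x_n-x^\star\|.$$

**Definition 2.1 (Sensitivity).** Consider the requirement that, for all $n$, all $\omega$ and all payoff sequences $y,y'$,
$$\|\mathsf A_n(\omega,y)-\mathsf A_n(\omega,y')\|\le\sum_{t<n}K_t\,\Lambda^{n-1-t}\,\|y_t-y'_t\|_\infty.\tag{S}$$
For $K,p>0$, the class $\mathsf{Gain}(K,p)$ consists of the rules that satisfy (S) with $K_t=Kt^{p-1}$ and $\Lambda=1$. The case $p=1$ is *bounded gain*. The class $\mathsf{Lip}(K,\Lambda)$ consists of the rules that satisfy (S) with $K_t=K$.

The second class has a state-space description. Suppose that $s_{n+1}=F_n(s_n,y_n,\omega)$ and $x_n=H_n(s_n,\omega)$, with states in arbitrary metric spaces. If $F_n$ is $\Lambda$-Lipschitz in the state and $K$-Lipschitz in the payoff, and $H_n$ is $1$-Lipschitz, then the rule is in $\mathsf{Lip}(K,\Lambda)$. Conversely, every rule in the class has this form: take the state $(K\Lambda^{n-1-t}y_t)_{t<n}$, with the norm $\sum_t\|\cdot\|_\infty$.

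### 2.3 Related Work

**Learning from payoffs.** One-point gradient estimates (Spall, 1997) give squared error $n^{-1/3}$ (Bravo et al., 2018) and $n^{-1/2}$ (Drusvyatskiy et al., 2022; Tatarenko and Kamgarpour, 2024) in compact strongly monotone games. The last of these papers also obtains $n^{-1}$ from two queries per iteration. Huang and Hu (2023) use the previous payoff as a baseline and obtain $n^{-1+\epsilon}$. Lauand and Meyn (2022) reach nearly $n^{-4}$ for averaged estimates in single-agent problems. Their probing amplitude is fixed, so the limit is in general biased and the queries do not converge.

**Geometric rates and lower bounds.** Exact function values allow geometric convergence in strongly convex optimization (Nesterov and Spokoiny, 2017). In extremum seeking, Yilmaz et al. (2024) obtain it with an exponentially growing demodulation gain. Dorn et al. (2026) show that unrestricted algorithms need $\Omega(D\log(1/\epsilon))$ exact values. For Lipschitz rules, Theorem 4.3 gives order $\log^2(1/\epsilon)/\log\log(1/\epsilon)$ stages. Pearlmutter (2005) bounds the convergence of the queries themselves, under noise. We know of no earlier rate lower bound for exact payoffs in terms of (S).

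**Borrowed ideas.** Our hard games use nested perturbations, as do those of Dorn et al. (2026). The counting step of Theorem 4.1 is a version of the lemma of Pliss (1972). The algorithm of Section 3 combines SPOG's recursion with trimmed means and random access as in slotted ALOHA (Roberts, 1975). That an auxiliary state can stabilize monotone gradient flows on one timescale is known (Gadjov and Pavel, 2023). Signaling through play, used for Theorem 4.5(ii), is an established device in uncoupled dynamics (Hart and Mansour, 2010; Babichenko, 2012).

### 2.4 The Gain of Simultaneous Perturbation Schemes

In SPOG, player $i$ plays $Z_{n,i}+\delta_nW_{n,i}$ for a random unit vector $W_{n,i}$ and forms $V_{n,i}=(D_i/\delta_n)(y_{n,i}-y_{n-1,i})W_{n,i}$. The update is
$$Z_{n+1}=\mathrm{Proj}[Z_n+\alpha_n(X_n+\gamma V_n-Z_n)],\qquad X_{n+1}=\mathrm{Proj}[X_n+\beta_nV_n],$$
with projections onto predetermined convex sets. Feed it two payoff sequences with the same seed. If $\alpha_n\le1$, then $\max\{\|X_n-X_n'\|,\|Z_n-Z'_n\|\}$ grows at stage $n$ by at most
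$$D\,\frac{\max\{\beta_n,\gamma\alpha_n\}}{\delta_n}\big(\|y_n-y_n'\|_\infty+\|y_{n-1}-y'_{n-1}\|_\infty\big).$$
SPOG's parameter conditions force $\alpha_n$, $\alpha_n/\delta_n$ and $\beta_n/\alpha_n$ to vanish. The finitely many stages with $\alpha_n>1$ affect only constants, so SPOG has bounded gain. Its rate is stated for $X_n$, and its fast-timescale estimate (Anonymous, Proposition 4.4) transfers that rate to the realized play.

The same computation puts projected one-point gradient play, with step size $\propto n^{-1}$ and radius $\propto n^{-1/4}$, in $\mathsf{Gain}(K,1/4)$.

## 3 TRIMMED OPTIMISTIC GRADIENT

With exact payoffs, much of the noise in SPOG's estimator comes from the other players' perturbations. *Trimmed optimistic gradient* (TOG) removes it by probing at random times and discarding extreme observations. The players need no identities. They share $K,p,a>0$ and an integer $Q$, and set
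$$\eta_m=\frac a{m+a},\qquad\delta_m=\frac{4a(Q+1)\sqrt Q}{K}\,m^{-2p}.$$

**Algorithm 1: TOG** (one player's view). Choose $X_1,Z_1$. In epoch $m=1,2,\dots$:

1. Repeat the following frame of $Q+1$ stages $4m$ times.
   - Give each of your coordinates $h$ an independent uniform slot in $\{1,\dots,Q\}$.
   - In slot $0$, play $Z_m$. In slot $q\ge1$, play $Z_m$ plus $\delta_me_h$ for each coordinate $h$ assigned to $q$.
   - For each $h$, record the payoff in its slot minus the payoff in slot $0$.
2. For each $h$, delete the $m$ smallest and $m$ largest records. Let $V_{m,h}$ be the mean of the others, divided by $\delta_m$.
3. Update
$$Z_{m+1}=Z_m+\eta_m(X_m+2V_m-Z_m),\qquad X_{m+1}=X_m+\eta_mV_m.\tag{TOG}$$

From now on, $X_m,Z_m,V_m$ denote the joint vectors.

**Lemma 3.1.** *Suppose that Assumption 1 holds and $Q\ge8D$. Then TOG belongs to $\mathsf{Gain}(K,p)$. There are also a constant $C$ and events $\mathcal B_m$, each independent of the earlier epochs, such that $\mathbb P(\mathcal B_m)\le De^{-m/8}$ and*
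$$\|V_m-v(Z_m)\|\le C\delta_m+C(1+\|Z_m\|)\mathbf 1_{\mathcal B_m}.$$

Complete proofs of all numbered statements are in the appendices.

## 4 RESULTS AND ANALYSIS

### 4.1 Statement of Main Results

Fix $N$, the dimensions and $0<\mu<L$. Let $\mathscr H(\mu,L)$ be the set of games in which all players have the same payoff, Assumption 1 holds with $G=L$, and $\|x^\star\|\le1$. In the lower bounds, the rule may depend on all these parameters and need not be uncoupled.

**Theorem 4.1.** *There is $c=c(\mu,L)>0$ such that, for all $K,p>0$ and every rule in $\mathsf{Gain}(K,p)$, some game in $\mathscr H(\mu,L)$ satisfies*
$$\liminf_{n\to\infty}\frac1{\log n}\sum_{t\le n}t^{p-1}r_t\ge\frac{cp}K\quad\text{a.s.}\tag{1}$$
*In this game, $\limsup_nn^pr_n\ge cp/K$ almost surely, and $\limsup_nn^{2p}\,\mathbb Er_n^2\ge(cp/K)^2$.*

**Theorem 4.2.** *Suppose that Assumption 1 holds and $Q\ge8D$. The play generated by TOG converges almost surely to a Nash equilibrium. If in addition $a\min\{\mu/2,1/3\}>4p$, then*
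$$r_n=\mathcal O(n^{-p})\ \text{ a.s.}\qquad\text{and}\qquad\mathbb Er_n^2=\mathcal O(n^{-2p}).$$

*Remark.* With bounded gain, SPOG's exponent $2/3$ can therefore be raised to $2$ and no further. With the gain $n^{-3/4}$ of the classical one-point scheme, $n^{-1/2}$ is optimal even if payoffs are exact and all of them may be reused. Reuse alone does not pass that barrier; a larger gain is necessary.

We now turn to rules that can amplify what they have observed.

**Theorem 4.3.** *Let $K>0$ and $\Lambda>1$. For every rule in $\mathsf{Lip}(K,\Lambda)$, there is a game in $\mathscr H(\mu,L)$ in which, almost surely, either $x_n\not\to x^\star$ or*
$$\limsup_{n\to\infty}\frac{\log(1/r_n)}{\sqrt{n\log n}}\le\sqrt{\frac{\log\Lambda}D}.\tag{2}$$

**Corollary 4.4.** *Consider dynamics $s_{n+1}=F(s_n,y_n,\omega_n)$, $x_n=H(s_n,\omega_n)$, with $s_n\in\mathbb R^m$ and exogenous randomness $\omega_n$. Suppose that $F$ and $H$ are Borel, and Lipschitz on bounded sets of states and payoffs, uniformly in $\omega_n$. Then there is a game in $\mathscr H(\mu,L)$ in which, with probability one, it is not the case that $(s_n)$ is bounded and $r_n\to0$ geometrically.*

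**Theorem 4.5.** *Let $K>0$ and $\Lambda>1$. The class $\mathsf{Lip}(K,\Lambda)$ contains the following rules, which depend only on $K,\Lambda,D_1,\dots,D_N$. Their guarantees hold in every game satisfying Assumption 1 with $\mu>0$.*

*(i) A deterministic rule, using all players' payoffs, with*
$$\liminf_{n\to\infty}\frac{\log(1/r_n)}{\sqrt{n\log n}}\ge\sqrt{\frac{\log\Lambda}D}.$$

*(ii) An uncoupled rule, in which players know their index, for which this limit inferior is almost surely at least a constant $c(N,D,\Lambda)>0$.*

*Remark.* In common-payoff games and two-player zero-sum games, each player can infer the payoff vector, so rule (i) needs no extra observations.

*Remark.* For $\Lambda<1$, even convergence fails. Take the common payoffs $-\frac\mu2\|x-c\|^2$ with $\|c\|\le1$. If one seed gave convergence for two values of $c$, both payoff sequences would tend to $0$, and (S) would force the limits to agree. Hence convergence has probability zero for all but countably many $c$.

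### 4.2 The Hard Games

Both lower bounds hide the equilibrium in nested balls. Take radii with $\rho_0=1$ and $0<\rho_{k+1}\le\rho_k/4$, and vectors $\sigma_k\in\mathbb R^D$. Set
$$c_0=0,\qquad c_{k+1}=c_k+\rho_k\sigma_k,\qquad B_k=\{x:\|x-c_k\|\le\rho_k\}.$$

**Lemma 4.6.** *There is $\theta=\theta(\mu,L)\in(0,1/8]$ with the following property. If $\|\sigma_k\|\le\theta$ for all $k$, there are functions $f_k$, each determined by the radii and $\sigma_0,\dots,\sigma_{k-1}$, converging to a function $f$ such that:*

*(a) the game with common payoff $f$ is in $\mathscr H(\mu,L)$, with $x^\star=\lim c_k$;*

*(b) the balls $B_k$ are nested, and $\|x^\star-c_k\|\le\rho_k/2$;*

*(c) $f=f_k$ outside $B_k$, and $\|f-f_k\|_\infty\le L\rho_k^2/2$.*

Thus $\sigma_k$ moves the equilibrium by order $\rho_k$, but the payoffs only by order $\rho_k^2$. The next lemma tracks such a difference through the feedback loop.

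**Lemma 4.7.** *Let $f$ be as above and let $\|f-g\|_\infty\le L\rho^2$. Run a rule satisfying (S), with one seed, on the common payoffs $f$ and $g$. Call the plays $x_n$ and $x'_n$, and let $r_n$ refer to $f$. Define $S_1=0$ and $S_{n+1}=\Lambda S_n+K_n|f(x_n)-g(x'_n)|$. Then $\|x_n-x_n'\|\le S_n$, and whenever $S_n\le\rho$,*
$$S_{n+1}\le(\Lambda+LK_nr_n)S_n+2LK_n\rho^2.\tag{3}$$

### 4.3 Analysis for Polynomial Gain

*Sketch of Proof of Theorems 4.1 and 4.2.* For $\Lambda=1$, a rule can separate two games in two ways. It can accumulate the last term of (3), which takes total gain of order $1/\rho$. Or it can use the factor $1+LK_nr_n$, which requires playing away from equilibrium. One excursion can amplify the signals of many scales at once, so we charge scales to excursions by a covering argument (Appendix B). For the upper bound, $\|X_m-x^\star\|^2+\|Z_m-X_m\|^2$ is an approximate Lyapunov function (Appendix C). □

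### 4.4 Analysis for Lipschitz Rules

*Sketch of Proof of Theorems 4.3 and 4.5.* When play first enters a ball of radius $\rho$, the rule needs about $T=\log(1/\rho)/\log\Lambda$ stages to amplify a signal from $\rho^2$ to $\rho$. Until then its actions are effectively nonadaptive, and $T$ nonadaptive queries shrink the radius by a factor of about $T^{1/D}$ at best. Summing these delays gives (2) (Appendix D). The matching rules query a grid and then wait for as long as (S) requires (Appendix E). □

## 5 DISCUSSION

With exact payoffs, the optimal rate depends on the sensitivity of the rule. Bounded gain gives squared error $n^{-2}$, Lipschitz updates give $\exp(-\Theta(\sqrt{n\log n}))$, and geometric convergence requires leaving both classes. TOG also shows that separated learning rates are not needed for convergence in unconstrained monotone games: its growing epochs control the estimation error instead.

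The results have several limits. They are asymptotic in $n$, and the lower bounds concern realized play rather than an internal estimate. The hard payoffs have Lipschitz gradients but need not be twice differentiable at equilibrium, so smoother games may admit faster rates. The rules of Theorem 4.5 use growing memory and serve to show that the lower bound is tight. We have not determined the best constant for uncoupled Lipschitz rules, or whether the factor $\sqrt{\log n}$ survives with a state of fixed dimension.

## REFERENCES

Anonymous. Simultaneously perturbed optimistic gradient methods for payoff-based learning in games. Manuscript under double-blind review.

Y. Babichenko. Completely uncoupled dynamics and Nash equilibria. *Games and Economic Behavior*, 2012.

M. Bravo, D. Leslie, and P. Mertikopoulos. Bandit learning in concave N-person games. *NeurIPS*, 2018.

Y. Dorn, D. Dvinskikh, T. Loginov, O. Osmanov, A. Shestakov, N. Tupitsa, and A. Gasnikov. Lower bounds for gradient-free convex optimization and convex-concave saddle-point problems. arXiv:2610.00345, 2026.

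D. Drusvyatskiy, M. Fazel, and L. J. Ratliff. Improved rates for derivative free gradient play in strongly monotone games. *CDC*, 2022.

D. Gadjov and L. Pavel. On the exact convergence to Nash equilibrium in hypomonotone regimes under full and partial-decision information. *IEEE Transactions on Automatic Control*, 2023.

S. Hart and Y. Mansour. How long to equilibrium? The communication complexity of uncoupled equilibrium procedures. *Games and Economic Behavior*, 2010.

Y. Huang and J. Hu. Zeroth-order learning in continuous games via residual pseudogradient estimates. arXiv:2301.02279, 2023.

C. K. Lauand and S. Meyn. Extremely fast convergence rates for extremum seeking control with Polyak-Ruppert averaging. arXiv:2206.00814, 2022.

Y. Nesterov and V. Spokoiny. Random gradient-free minimization of convex functions. *Foundations of Computational Mathematics*, 2017.

B. A. Pearlmutter. Bounds on query convergence. arXiv:cs/0511088, 2005.

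V. A. Pliss. On a conjecture of Smale. *Differentsial'nye Uravneniya*, 1972.

L. G. Roberts. ALOHA packet system with and without slots and capture. *Computer Communication Review*, 1975.

O. Shamir. On the complexity of bandit and derivative-free stochastic convex optimization. *COLT*, 2013.

J. C. Spall. A one-measurement form of simultaneous perturbation stochastic approximation. *Automatica*, 1997.

T. Tatarenko and M. Kamgarpour. Convergence rate of learning a strongly variationally stable equilibrium. *ECC*, 2024.

C. T. Yilmaz, M. Diagne, and M. Krstic. Exponential and prescribed-time extremum seeking with unbiased convergence. arXiv:2401.00300, 2024.

## A PROPERTIES OF THE HARD GAMES

Throughout the appendices, $C$ denotes a constant that may change from line to line. It may depend on the game and the rule's parameters, but not on the stage, epoch or phase.

### A.1 Proof of Lemma 4.6

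Fix a smooth radial cutoff $\chi:\mathbb R^D\to[0,1]$, equal to $1$ for $\|z\|\le1/2$ and to $0$ for $\|z\|\ge1$. For $\|\sigma\|\le\theta\le1/8$, put
$$\psi_\sigma(z)=\chi(z)\big(\langle\sigma,z\rangle-\|\sigma\|^2/2\big).$$
Then $|\psi_\sigma|\le2\theta$, and $\|\nabla\psi_\sigma\|,\|\nabla^2\psi_\sigma\|_{\rm op}\le C_\chi\theta$ for an absolute constant $C_\chi$. Let $\lambda=(L+\mu)/2$ and choose $\theta$ with $\lambda C_\chi\theta\le(L-\mu)/2$. Define
$$f_0(x)=-\tfrac\lambda2\|x\|^2,\qquad f_{k+1}=f_k+\phi_k,\qquad\phi_k(x)=\lambda\rho_k^2\,\psi_{\sigma_k}\!\Big(\frac{x-c_k}{\rho_k}\Big).$$

Since $\theta+1/4<1/2$, the ball $B_{k+1}$ lies within distance $\rho_k/2$ of $c_k$. This gives (b), with $x^\star=\lim c_k$. Within that distance,
$$\phi_k(x)=\tfrac\lambda2\|x-c_k\|^2-\tfrac\lambda2\|x-c_{k+1}\|^2,$$
which is affine. By induction, $f_k=-\frac\lambda2\|x-c_k\|^2$ on $B_k$.

The Hessian of $\phi_k$ has norm at most $(L-\mu)/2$ and vanishes outside the annulus $\rho_k/2<\|x-c_k\|<\rho_k$. These annuli are disjoint, so $-LI\preceq\nabla^2f_k\preceq-\mu I$. The series $\sum\phi_k$ and $\sum\nabla\phi_k$ converge uniformly. Hence $f$ is $C^1$, and $\nabla f$ satisfies Assumption 1(i)–(ii). From $\nabla f_k(c_k)=0$ we get $\nabla f(x^\star)=0$. As $\|x^\star\|\le1$, we also get $\|\nabla f(x)\|\le L(1+\|x\|)$. This proves (a).

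For $j\ge k$, the function $\phi_j$ is supported in $B_k$, and $\sum_{j\ge k}2\theta\lambda\rho_j^2\le L\rho_k^2/2$. This proves (c). □

### A.2 Proof of Lemma 4.7

The bound $\|x_n-x_n'\|\le S_n$ is (S). Since $\|\nabla f(x_n)\|\le Lr_n$,
$$|f(x_n)-g(x_n')|\le|f(x_n)-f(x'_n)|+L\rho^2\le Lr_nS_n+\tfrac L2S_n^2+L\rho^2.$$
For $S_n\le\rho$, this gives (3). □

### A.3 From a Random Game to a Fixed Game

Below, the $\sigma_k$ are independent random vectors, independent of the seed. We prove each conclusion for every fixed seed and almost every $\sigma$. The play is a Borel function of $(\sigma,\omega)$. By Fubini's theorem, almost every $\sigma$ therefore gives a fixed game in which the conclusion holds for almost every seed.

## B PROOF OF THEOREM 4.1

Fix the seed. Let $\rho_k=4^{-k}$, and let $\sigma_k$ be uniform on $\{\pm\theta e_1\}$. Set
$$b=\frac\theta{16L},\qquad\alpha=\frac{\theta^2}{256},\qquad\Gamma_n=\sum_{t\le n}K_t\sim\frac{Kn^p}p.$$
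Partition the stages into $I_0=\{t:\Gamma_t\le b\}$ and $I_j=\{t:b4^{j-1}<\Gamma_t\le b4^j\}$ for $j\ge1$. Put
$$m_j=\sum_{t\in I_j}K_t,\qquad w_j=L\sum_{t\in I_j}K_tr_t.$$
We always have $m_j\le b4^j$. Since $K_t=o(\Gamma_t)$, there is $k_0$ such that $m_j\ge b4^j/2$ for $j\ge k_0$. Call $k$ *quiet for $\sigma$* if
$$w_j+\dots+w_k\le\alpha(k-j+1)\qquad\text{for all }0\le j\le k.$$

**Step 1: if $\sigma$ and $\sigma'$ first differ at an index $k\ge k_0$, then $k$ is not quiet for both.**

Suppose that it is. By Lemma 4.6(c), the two payoff functions differ by at most $L\rho_k^2$. Their equilibria are at distance at least $2\theta\rho_k-2\theta\sum_{j>k}\rho_j\ge\theta\rho_k$.

Apply Lemma 4.7 with $\rho=\rho_k$. Let $n\le\max I_k$, and suppose that $S_t\le\rho_k$ for $t<n$. Unrolling (3) and using $e^\alpha\le2$ gives
$$S_n\le2L\rho_k^2\sum_{j\le k}m_je^{w_j+\dots+w_k}\le2Lb\rho_k^2\sum_{j\le k}4^j\,2^{k-j+1}\le8Lb\rho_k=\frac{\theta\rho_k}2.$$
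By induction, this holds for all $n\le\max I_k$. The triangle inequality then gives $r_t+r'_t\ge\theta\rho_k/2$ on $I_k$. Hence
$$w_k+w_k'\ge L\cdot\frac{b4^k}2\cdot\frac{\theta\rho_k}2=4\alpha.$$
But quietness gives $w_k+w'_k\le2\alpha$, a contradiction.

**Step 2: asymptotically, at least half of the indices are not quiet.**

By Step 1, for each prefix $(\sigma_0,\dots,\sigma_{k-1})$ with $k\ge k_0$, at least one value of $\sigma_k$ has no continuation for which $k$ is quiet. Designate one such value. Given the prefix, $\sigma_k$ takes it with probability $1/2$. These events are therefore independent fair coin flips. Almost surely, at least $(1/2-o(1))J$ of the indices $k\le J$ are not quiet.

**Step 3: covering.**

Take the largest non-quiet $k\le J$, and choose $j$ with $w_j+\dots+w_k>\alpha(k-j+1)$. Repeat with the largest non-quiet index below $j$, and so on. The resulting intervals are disjoint and cover all non-quiet indices up to $J$. Thus
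$$\sum_{j\le J}w_j\ge\alpha(1/2-o(1))J.$$
Given $n$, take the largest $J$ with $b4^J\le\Gamma_n$. Then $J\sim p\log n/\log4$, and the left side is at most $LK\sum_{t\le n}t^{p-1}r_t$. This proves (1) with $c=\alpha/(2L\log4)$. Section A.3 supplies the fixed game.

Since $\sum_{t\le n}1/t\sim\log n$, (1) implies $\limsup n^pr_n\ge cp/K$. By Fatou's lemma, (1) also holds with $\mathbb Er_t$ in place of $r_t$, with the sum starting at any fixed stage. So $\limsup n^p\,\mathbb Er_n\ge cp/K$, and Jensen's inequality finishes the proof. □

## C ANALYSIS OF TOG

Write $P_m=Z_m-X_m$. The update becomes
$$X_{m+1}=X_m+\eta_mV_m,\qquad P_{m+1}=(1-\eta_m)P_m+\eta_mV_m.\tag{4}$$
Epoch $m$ ends at stage $2(Q+1)m(m+1)$, so each of its stages $t$ satisfies
$$m^2\le t\le4(Q+1)m^2.\tag{5}$$

### C.1 Proof of Lemma 3.1

Fix the seed and take two payoff sequences. Sorting is nonexpansive in $\ell_1$, and each stage enters at most one record of each coordinate. Therefore
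$$\|V_j-V_j'\|\le\frac{\sqrt D}{2j\delta_j}\sum_{t\in\text{epoch }j}\|y_t-y'_t\|_\infty.$$
By (4), actions in epoch $m$ differ by at most $2\sum_{j<m}\eta_j\|V_j-V'_j\|$. A stage $t$ of epoch $j$ thus has weight at most
$$\frac{\sqrt D\,\eta_j}{j\delta_j}\le\frac{Kj^{2p-2}}{4(Q+1)}\le Kt^{p-1}.$$
The last inequality uses the left side of (5) if $p\ge1$, and the right side if $p<1$. This proves (S).

Say that a coordinate *collides* in a frame if another coordinate, of any player, has the same slot. This has probability at most $D/Q\le1/8$, independently across frames. Let $\mathcal B_m$ be the event that some coordinate collides in more than $m$ of the $4m$ frames. Hoeffding's inequality gives $\mathbb P(\mathcal B_m)\le De^{-m/8}$.

Without a collision, the record for coordinate $h$ of player $i$ is exactly $u_i(Z_m+\delta_me_h)-u_i(Z_m)$. Outside $\mathcal B_m$, at most $m$ records differ from this value, so all retained records equal it. Then $\|V_m-v(Z_m)\|\le\sqrt DL\delta_m/2$.

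On every event, Assumption 1(iv) gives $|V_{m,h}|\le G\sqrt D(1+\|Z_m\|+\sqrt D\delta_m)$. Together with the linear growth of $v$, this handles $\mathcal B_m$. □

### C.2 Proof of Theorem 4.2

For an equilibrium $x^\star$, let $E_m=\|X_m-x^\star\|^2+\|P_m\|^2$. Expanding (4),
$$E_{m+1}=E_m+2\eta_m\langle V_m,Z_m-x^\star\rangle-2\eta_m\|P_m\|^2+\eta_m^2\big(\|V_m\|^2+\|V_m-P_m\|^2\big).$$
Put $\xi_m=V_m-v(Z_m)$. Using $\|Z_m-x^\star\|^2\le2E_m$ and Assumption 1,
$$E_{m+1}\le(1+C\eta_m^2)E_m-2\eta_m\big(\mu\|Z_m-x^\star\|^2+\|P_m\|^2\big)+3\eta_m\|\xi_m\|\sqrt{E_m}+C\eta_m^2\|\xi_m\|^2.\tag{6}$$
By Lemma 3.1 and Borel–Cantelli, almost surely $\|\xi_m\|\le C\delta_m$ for all large $m$.

**Convergence.** Fix such an outcome. Since $\sqrt E\le1+E$, (6) gives, for large $m$,
$$E_{m+1}\le(1+\epsilon_m)E_m-2\eta_m\|P_m\|^2+\epsilon_m,\qquad\epsilon_m=C(\eta_m^2+\eta_m\delta_m).$$
The $\epsilon_m$ are summable. Dividing by $\prod_{j\le m}(1+\epsilon_j)$ and telescoping shows that $E_m$ converges, for every equilibrium $x^\star$, and that $\sum\eta_m\|P_m\|^2<\infty$. In particular, the iterates are bounded and move by $\mathcal O(\eta_m)$ per epoch.

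It follows that $P_m\to0$. Otherwise $\|P_m\|\ge\epsilon$ infinitely often. After each such index, the norm stays above $\epsilon/2$ over a run of indices whose total step size is bounded below. This contradicts summability.

Fix $h\in(0,1)$, and let $m'$ be the first index with $\sum_{j=m}^{m'-1}\eta_j\ge h$. As $m\to\infty$,
$$P_{m'}-P_m=\sum_{j=m}^{m'-1}\eta_j\big(v(Z_j)+\xi_j-P_j\big)=h\,v(Z_m)+\mathcal O(h^2)+o(1).$$
So $\limsup\|v(Z_m)\|\le Ch$ for every $h$, which means that $v(Z_m)\to0$. Any cluster point of $(Z_m)$ is thus an equilibrium. The energy centered at that point converges, and it tends to zero along a subsequence. Hence $Z_m$ converges to that point, and so does the play.

**Rate.** Let $\nu=\min\{\mu/2,1/3\}$. Since $E_m\le2\|Z_m-x^\star\|^2+3\|P_m\|^2$, the negative term in (6) is at most $-2\nu\eta_mE_m$. Young's inequality gives
$$E_{m+1}\le(1-\nu\eta_m+C\eta_m^2)E_m+C\eta_m\|\xi_m\|^2.$$
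By Lemma 3.1, $\mathbb E\|\xi_m\|^2\le C\delta_m^2+Ce^{-m/8}(1+\mathbb EE_m)$. Fix $\beta\in(4p,\nu a)$. For large $m$, the finite numbers $z_m=\mathbb EE_m$ satisfy
$$z_{m+1}\le(1-\beta/m)z_m+Cm^{-1-4p}.$$
Since $(m+1)^{-4p}\ge m^{-4p}(1-4p/m)$, induction gives $z_m=\mathcal O(m^{-4p})$. The same recursion holds pathwise for $E_m$ after the last event $\mathcal B_m$. Finally, $r_n\le\sqrt{2E_m}+\sqrt D\delta_m$ during epoch $m$, and (5) converts both bounds to the stated rates. □

## D LOWER BOUNDS FOR LIPSCHITZ RULES

### D.1 Proof of Theorem 4.3

Let $M_k=(k+3)\log^2(k+3)$ and $s_k=\theta M_k^{-1/D}$. Take a maximal $s_k$-separated subset of the ball of radius $\theta$. By a volume comparison, it has at least $M_k$ points. Let $\sigma_k$ be uniform on this set, and put $\rho_{k+1}=s_k\rho_k/5$.

Given $\sigma_0,\dots,\sigma_{k-1}$, the candidates for $c_{k+1}$ are then $5\rho_{k+1}$-separated. Moreover,
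$$\ell_k:=\log(1/\rho_k)\sim\frac{k\log k}D.$$
This random game does not depend on the rule, on $K$ or on $\Lambda$.

Fix the seed and $\Lambda<\Lambda_1<\Lambda_2$. Let $T_k=\lfloor\ell_k/\log\Lambda_2\rfloor$, and let $\tau_k$ be the first stage at which $x_t\in B_k$. Let $x^{(k)}_t$ be the play under the common payoff $f_k$. By Lemma 4.6(c), the plays $x_t$ and $x_t^{(k)}$ agree up to and including stage $\tau_k$. Thus $\tau_k$ and the whole sequence $x^{(k)}$ are determined by $\sigma_0,\dots,\sigma_{k-1}$.

**Step 1: lucky guesses are rare.**

Call $k$ a *hit* if $\tau_k<\infty$ and $\|x_t^{(k)}-c_{k+1}\|\le2\rho_{k+1}$ for some $t\in[\tau_k,\tau_k+T_k]$. Each point is this close to at most one candidate. Given $\sigma_0,\dots,\sigma_{k-1}$, a hit therefore has probability at most $(T_k+1)/M_k$, which tends to $0$. By the strong law for bounded martingale differences, the hits almost surely have density zero.

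Assume this from now on, and assume that $x_n\to x^\star$. Every $\tau_k$ is then finite. If $\tau_{k+1}=\tau_k$, then $k$ is a hit, so $\tau_k\to\infty$.

**Step 2: every large $k$ that is not a hit satisfies $\tau_{k+1}>\tau_k+T_k$.**

Apply Lemma 4.7 with $g=f_k$ and $\rho=\rho_k$. We have $S_{\tau_k}=0$. For large $k$, we also have $\Lambda+LKr_t\le\Lambda_1$ for all $t\ge\tau_k$. Put $\beta=\log\Lambda_1/\log\Lambda_2<1$. For $j\le T_k$, provided that the earlier values of $S$ are at most $\rho_k$, (3) gives
$$S_{\tau_k+j}\le\frac{2LK}{\Lambda_1-1}\,\rho_k^2\Lambda_1^j\le C\rho_k^{2-\beta}.$$
Since $\ell_{k+1}/\ell_k\to1$, the right side is at most $\rho_{k+1}$ for large $k$. The proviso therefore holds by induction.

Hence $\|x_t-x_t^{(k)}\|\le\rho_{k+1}$ on $[\tau_k,\tau_k+T_k]$. If $k$ is not a hit, then $x_t\notin B_{k+1}$ throughout this interval.

**Step 3: summing the delays.**

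By Steps 1 and 2,
$$\tau_J\ge\sum_{k<J}T_k-o(J)\,T_J=(1-o(1))\frac{J^2\log J}{2D\log\Lambda_2}.$$
Given $n$, let $J$ be the least index with $\tau_J>n$. Then $J\to\infty$ with $n$. Since $x_n\notin B_J$, Lemma 4.6(b) gives $r_n\ge\rho_J/2$. Since $n\ge\tau_{J-1}$,
$$n\log n\ge(1-o(1))\frac{J^2\log^2J}{D\log\Lambda_2}=(1-o(1))\frac{D\,\ell_J^2}{\log\Lambda_2}.$$
This proves (2) with $\Lambda_2$ in place of $\Lambda$. Let $\Lambda_2\downarrow\Lambda$ along a sequence, and apply Section A.3. □

### D.2 Proof of Corollary 4.4

For each integer $R\ge1$, project the state and payoff arguments of $F$ and $H$ onto balls of radius $R$. This gives a rule in $\mathsf{Lip}(K_R,\Lambda_R)$ for some $K_R>0$ and $\Lambda_R>1$. Almost every game of Section D.1 satisfies Theorem 4.3 for all of these countably many rules. Fix such a game.

If the state is bounded and the play converges, then the payoffs are bounded too. The trajectory then coincides with that of one of the truncated rules. By (2), $\log(1/r_n)=o(n)$ almost surely on this event. □

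## E PROOF OF THEOREM 4.5

Write $\mathcal G(M)=(M^{-1}\mathbb Z\cap[-1,1])^D$. By the triangle inequality, it suffices to check (S) for payoff sequences that differ at one stage.

### E.1 Public Payoffs

**The rule.** Phase $k\ge1$ has a center $c_k$ and a radius $\rho_k>0$, starting from $c_1=0$ and $\rho_1=1$. Set $M_k=\lceil k^{1/D}\rceil$ and $\epsilon_k=(k!)^{-1/D}$.

For each $g\in\mathcal G(M_k)$, play $c_k+\rho_kg$ and the $D$ points $c_k+\rho_kg+\epsilon_ke_h$. This takes $\mathcal O(k)$ stages. For each coordinate, form the difference quotient of its owner's payoff, and let $z_g$ be the norm of the resulting vector. In actual play,
$$\big|z_g-\|v(c_k+\rho_kg)\|\big|\le C\epsilon_k.$$
With $\underline z=\min_gz_g$ and $w_g=(\rho_k/M_k+\underline z-z_g)_+$, set
$$c_{k+1}=c_k+\rho_k\frac{\sum_gw_g\,g}{\sum_gw_g},\qquad\rho_{k+1}=\log(k+2)\Big(\underline z+\frac{\rho_k}{M_k}+\epsilon_k\Big).$$
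Before the next phase, play $c_k$ for $T_k$ stages and ignore the payoffs.

**Sensitivity.** In this paragraph, constants depend only on $D$. Since $\sum_gw_g\ge\rho_k/M_k$, the derivative of $c_{k+1}-c_k$ in each weight has norm at most $2\sqrt DM_k$. This increment is therefore $Ck^2$-Lipschitz in $(\rho_k,z)$, with the maximum norm on $z$.

Change one payoff vector of phase $k$ by $\Delta$ in the maximum norm. The array $z$ of that phase changes by at most $\sqrt D\Delta/\epsilon_k$, and the arrays of other phases do not change. We have $\log(j+2)/M_j\le1/2$ for all but finitely many $j$. So for $j>k$, the radius $\rho_j$ changes by at most $Ck2^{k-j}\Delta/\epsilon_k$. Summing the changes in the increments, every later action changes by at most $C_Dk^3\Delta/\epsilon_k$.

Actions in phase $k$, including its pause, do not change. Hence (S) holds if $T_k$ is the least nonnegative integer with $K\Lambda^{T_k}\ge C_Dk^3/\epsilon_k$. Then $T_k\sim k\log k/(D\log\Lambda)$, and phase $k$ ends at stage
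$$n_k\sim\frac{k^2\log k}{2D\log\Lambda}.\tag{7}$$

**Convergence.** Strong monotonicity gives $\|x-x^\star\|\le\|v(x)\|/\mu$. Every grid point with positive weight is thus within $(\underline z+\rho_k/M_k+C\epsilon_k)/\mu$ of $x^\star$, and so is their weighted average $c_{k+1}$. As $\log(k+2)\to\infty$, we get $\|c_k-x^\star\|\le\rho_k$ for all large $k$.

For such $k$, some grid point is within $\sqrt D\rho_k/M_k$ of $x^\star$. So $\underline z\le C(\rho_k/M_k+\epsilon_k)$. The ratios $\zeta_k=\rho_k/\epsilon_{k-1}$ then satisfy $\zeta_{k+1}\le C\log(k+2)(\zeta_k+1)$, whence $\log(1+\zeta_k)=o(k\log k)$. Throughout phase $k$,
$$\log(1/r_n)\ge(1-o(1))\frac{k\log k}D.$$
Since $n\le n_k$, (7) proves (i). □

### E.2 Private Payoffs

We first describe a protocol that reads payoffs as integers, and then make it Lipschitz.

**The protocol.** Phase $k$ starts from a center $c=c_k$, with $c_1=0$; each player knows its own component $c_i$. Set
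$$b=\frac1{2D(N+2)},\qquad A=k^b,\qquad M=\lceil A^{N+2}\rceil,\qquad\epsilon=\frac1{k!}.$$
A *label* of player $i$ is a pair $(g_i,w_i)$, where $g_i$ is its component of a point of $\mathcal G(M)$ and $w_i\in\{0,e_1,\dots,e_{D_i}\}$. With radius $\rho_i$, this label stands for the action $c_i+\rho_ig_i+\epsilon w_i$. A *sweep* plays all $\mathcal O(\sqrt k)$ joint labels in a fixed public order. Write $x(g)=(c_i+\rho_ig_i)_i$.

Player $i$ reads a payoff $y$ as the integer $\lfloor y/\epsilon^2+\xi\rfloor$, where $\xi\in[0,1]$ is a private shift that is fixed during a sweep. A sweep thus gives it an integer table $q_i$ on the joint labels. It defines $\hat v_i(g)$ coordinatewise, as $\epsilon$ times the change in $q_i$ when $w_i$ goes from $0$ to $e_h$ and all other offsets are $0$. Then
$$\|\hat v_i(g)-v_i(x(g))\|\le C\epsilon.\tag{8}$$

The phase has $2N+1$ rounds, followed by an update.

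1. *Choosing radii.* Rounds $j=0,\dots,N+1$ are single sweeps with radii $\rho^j_i$, each with fresh uniform shifts. Here $\rho_i^0=0$ and, for $j\le N$,
$$\rho_i^{j+1}=\min\Big\{k!,\ \max\big\{\rho_i^j,\ A\max_g\|\hat v_i(g)\|\big\}\Big\}.$$
The radii, shifts and tables of round $N+1$ are kept for the rest of the phase. From these tables, player $i$ computes the scores
$$s_i(g)=\min\big\{k^2,\ \lceil\log_2(1+\|\hat v_i(g)\|/\epsilon)\rceil\big\}.$$

2. *Signaling.* Each player has a binary register with one field for every pair (player, grid point). Its own fields hold its scores, and the others start at zero. In each of the next $N-1$ rounds, there is one sweep per bit position. A player whose bit was $1$ at the start of the round stays at a fixed label throughout that sweep. Every other player follows the sweep, and sets the bit to $1$ at the end of the round if its readings differed from its table.

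3. *Updating.* Player $i$ picks the first $g^{(i)}\in\mathcal G(M)$ that minimizes the largest score stored for that grid point. It moves its center to $c_i+\rho_i^{N+1}g^{(i)}_i$.

A register has $\mathcal O(\sqrt k\log k)$ bits, so the sweeps take $\mathcal O(k\log k)$ stages in total.

**Lemma E.1.** *Let $d_k=\|c_k-x^\star\|+1/k!$, and suppose that $\|c_k\|\le2\sqrt D\,(k-1)!$. If $k$ is large enough, all play in phase $k$ is within $CA^{N+1}d_k$ of $x^\star$, and*
$$d_{k+1}\le C\big(k^{-b}d_k+1/k!\big).\tag{9}$$

*Proof.* Write $d=d_k$ and $\Delta=d/A+\epsilon$. By (8) and induction, $\max_i\rho_i^j\le CA^jd$, even before the cap $k!$ is applied. This gives the claim about the play. Since $b(N+1)<1$ and $d\le C(k-1)!$, the cap on the radii is inactive for large $k$. So is the cap on the scores, as $\|\hat v_i\|/\epsilon\le C(k!)^2$. In each sweep, every point of the box $\prod_i(c_i+\rho_i^j[-1,1]^{D_i})$ is within $CA^{N+1}d/M\le C\Delta$ of a grid point.

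*The last grid contains an approximate equilibrium.* Let $W_j=\{i:\rho_i^j\ge Ld/\mu\}$. These $N+2$ sets increase with $j$, so $W_j=W_{j+1}=:W$ for some $j\le N$. Let $\bar x$ satisfy $\bar x_i=c_i$ for $i\notin W$ and $v_i(\bar x)=0$ for $i\in W$. It exists because the restricted operator is Lipschitz and strongly monotone. Since $\langle v(\bar x),\bar x-c\rangle=0$,
$$\mu\|\bar x-c\|^2\le\langle v(c),\bar x-c\rangle\le Ld\,\|\bar x-c\|.$$
So $\bar x$ lies in the box of round $j$, and hence in the last box.

For $i\notin W$ we have $\rho_i^{j+1}<Ld/\mu$. All of that player's estimates in round $j$ therefore have norm at most $Cd/A$. By (8) and the mesh bound, $\|v(\bar x)\|\le C\Delta$. The last grid thus has a point $x^\circ=x(g^\circ)$ with $\|v(x^\circ)\|\le C\Delta$, and so $\|x^\circ-x^\star\|\le C\Delta$.

*Signaling works.* Write $l\to i$ if the last table $q_i$ depends on the label of player $l$. Suppose that a set of players not containing $i$ stay at fixed labels during a sweep. The readings of $i$ then reproduce $q_i$ exactly when $q_i$ depends on none of their labels. Each round therefore replaces a bit of player $i$ by its logical OR with the corresponding bits of all $l\to i$.

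Let $U$ consist of $i$ and all players with a directed path to $i$. After $N-1$ rounds, player $i$ holds the scores of the players in $U$, and zeros elsewhere.

*The update is accurate.* For $l\in U$, the estimate $\hat v_l(g)$ depends only on $g_U$. Also,
$$\|\hat v_l(g)\|\le\epsilon2^{s_l(g)}\le2\big(\epsilon+\|\hat v_l(g)\|\big).$$
Comparing $g^{(i)}$ with $g^\circ$ gives $\|\hat v_l(g^{(i)})\|\le C\Delta$ for all $l\in U$. Let $\tilde g$ agree with $g^{(i)}$ on $U$ and with $g^\circ$ elsewhere. Then $\|v_U(x(\tilde g))\|\le C\Delta$ by (8). The points $x(\tilde g)$ and $x^\circ$ differ only on $U$, so strong monotonicity gives
$$\mu\|x(\tilde g)-x^\circ\|\le\|v_U(x(\tilde g))-v_U(x^\circ)\|\le C\Delta.$$
The new center of player $i$ is $x(\tilde g)_i$, which is thus within $C\Delta$ of $x^\star_i$. This holds for every $i$, and proves (9). □

**Making the protocol Lipschitz.** Every action of player $i$ in phase $k$, as well as its next center, has the form $c_i+F$. Here $F$ is a function of that player's integer readings from the already completed rounds of this phase only. It is defined on all integer arrays and satisfies $\|F\|\le2\sqrt D\,k!$. Replace each such $F$ by
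$$\bar F(y)=\int F\Big(\big(\lfloor y_{t,i}/\epsilon^2+\xi_t+\zeta_t/k^2\rfloor\big)_t\Big)\,d\zeta,$$
where each $\zeta_t$ ranges over $[0,1]$ and $\xi_t$ is the shift in force at stage $t$.

Changing one payoff by $h$ translates a uniform distribution of width $k^{-2}$ by $|h|/\epsilon^2$. This changes it by at most $k^2|h|/\epsilon^2$ in total variation, and so changes $\bar F$ by at most $4\sqrt Dk^2(k!)^3|h|$. Each action is a sum of terms $\bar F$ from distinct phases, so one payoff affects at most one term.

Let $T_k$ be the least nonnegative integer with $K\Lambda^{T_k}\ge4Dk^2(k!)^3$. After each round, insert $T_k$ stages in which the players play $c_k$ and ignore their payoffs. Since $N\le D$, the resulting uncoupled rule satisfies (S). Phase $k$ still has $\mathcal O(k\log k)$ stages, with an asymptotic constant that depends only on $N$, $D$ and $\Lambda$. The center moves by at most $\sqrt D\,k!$ in phase $k$, so the hypothesis of Lemma E.1 always holds.

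**Conclusion.** Call a phase *regular* if, in its first $N+2$ rounds, none of the numbers $y_{t,i}/\epsilon^2+\xi_t$ has fractional part at least $1-k^{-2}$. The actions in each of these rounds are determined before its shifts are drawn. A union bound shows that phase $k$ is irregular with probability $\mathcal O(k^{-3/2})$. Almost surely, all large phases are regular.

In a regular phase, induction over the rounds shows that averaging over $\zeta$ changes no reading. This includes the signaling rounds, which only revisit profiles of round $N+1$ with the same shifts. The Lipschitz rule then coincides with the protocol, and (9) holds for all large $k$.

The numbers $z_k=d_k((k-1)!)^b$ consequently satisfy $z_{k+1}\le C(z_k+1)$ for large $k$, so $\log(1+z_k)=\mathcal O(k)$. By Lemma E.1, $\log(1/r_n)\ge(b-o(1))k\log k$ throughout phase $k$. That phase ends by stage $\mathcal O(k^2\log k)$, so $k\log k\ge c'\sqrt{n\log n}$ for large $k$, with $c'=c'(N,D,\Lambda)>0$. This proves (ii). □
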